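# A Sharp Bicriteria Threshold for Weighted Capacitated Vertex Cover in CONGEST, for Violation Factors up to Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted capacitated vertex cover in the CONGEST model, where messages have $O(\log n)$ bits and local computation is free. Fast algorithms for this problem have to exceed the capacities, and we ask what approximation ratio a given violation buys. Fix $\beta\in(1,2]$, let the weights be polynomially bounded integers, and allow a vertex of capacity $B$ to cover $\beta B+O(1)$ edges. Every constant ratio above $\beta/(\beta-1)$ can then be achieved deterministically in polylogarithmically many rounds, while every constant ratio below $\beta/(\beta-1)$ requires $n^{\Omega(1)}$ rounds. The lower bound is our main result. It is unconditional, and it holds for randomized algorithms on graphs of diameter at most four.

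The proof places many independent instances of set disjointness in one network, each behind a cut of a different size. The same construction shows that every constant-factor approximation of unweighted minimum dominating set requires $n^{\Omega(1)}$ rounds in CONGEST. The standard two-party framework is known to be unable to prove this for any factor above $2$.

**Keywords:** Capacitated Vertex Cover, Dominating Set, Distributed Algorithms, Hardness of Approximation, Communication Complexity

## 1 Introduction

An instance of the *capacitated vertex cover* problem (capVC) is a simple graph $G=(V,E)$ on $n$ vertices, with a weight $\mathtt{wt}_v\ge0$ and an integer capacity $B_v\ge1$ at each vertex. A *cover* is a pair $(C,\pi)$, where $C\subseteq V$ and $\pi$ maps every edge to one of its endpoints in $C$. Its weight is $\mathtt{wt}(C)=\sum_{v\in C}\mathtt{wt}_v$, and the *load* of $v$ is $|\pi^{-1}(v)|$. The instance is *feasible* if some cover keeps every load within the capacity, and $\mathtt{opt}$ is the least weight of such a cover. We call a cover a *$(\rho,\beta,\sigma)$-solution* if

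1. $\mathtt{wt}(C)\le\rho\cdot\mathtt{opt}$, and
2. $|\pi^{-1}(v)|\le\beta B_v+\sigma$ for every vertex $v$.

We work in the CONGEST model. The graph $G$ is the communication network, and in each synchronous round every vertex may send $O(\log n)$ bits to each neighbor. Vertices have distinct $O(\log n)$-bit identifiers and unlimited computing power. Initially a vertex knows $n$, its own weight and capacity, and its neighbors. At the end it must know whether it is in $C$ and which edges it covers. Throughout, weights are integers bounded by a fixed polynomial in $n$.

Grandoni, Könemann, Panconesi and Sozio [15] began the distributed study of capVC. They compute a $(2,2,0)$-solution sequentially and, for polynomially bounded positive weights, a $(2+\epsilon,4+\epsilon,0)$-solution in $O(\log n/\epsilon)$ rounds. They also prove that some violation is unavoidable: an approximation algorithm whose violation factor is below $1+1/k$ needs $k$ rounds.

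This raises the question of which pairs $(\rho,\beta)$ a fast algorithm can attain. For a constant $\beta>1$, the lower bound just quoted is a constant number of rounds, and it does not depend on $\rho$. NP-hardness does not answer the question either, because local computation is free.

We show that for $1<\beta\le2$, up to an additive constant in the loads, the boundary is the curve

$$\frac1\rho+\frac1\beta=1 .$$

On one side of it polylogarithmically many rounds suffice, and on the other side polynomially many are necessary. The pair $(2,2)$ of [15] lies on the curve, so no fast distributed algorithm can improve one of its coordinates while keeping the other.

**Related work.** Guha et al. [16] introduced capacitated vertex cover in the version where several copies of a vertex may be bought. For the version above, Chuzhoy and Naor [7] proved that the weighted problem is as hard as set cover, and Gandhi et al. [12] gave a 2-approximation for unit weights. Kao, Tu and Lee [17] studied a sequential trade-off in which the additional capacity is paid for.

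On the distributed side, Kuhn and Moscibroda [18] gave bicriteria algorithms for capacitated dominating set. Su and Vu [22] computed orientations of nearly minimum outdegree in CONGEST. Bernstein, Gupta and Wang [3] treated load balancing and general mixed packing-covering programs. Dominating set has logarithmic-factor approximations in polylogarithmically many CONGEST rounds, even deterministically [8].

Lower bounds for covering problems come from locality or from bandwidth. For the first kind see [19] and, recently, [11]. For dominating set such bounds cannot exceed polylogarithmic size at any constant ratio above 1, since unbounded messages permit a $(1+\epsilon)$-approximation in that time [14].

Bandwidth arguments give nearly quadratic bounds for exact vertex cover [5] and exact dominating set [1]. Bachrach et al. [1] asked whether CONGEST algorithms can efficiently beat the sequential approximation ratios. They proved logarithmic inapproximability for weighted domination at distance two or more. For weighted dominating set itself they did so only against a restricted class of algorithms, and they showed that their two-party framework cannot exclude any ratio above 2 for general algorithms. Efron, Grossman and Khoury [10] combined multi-party disjointness with codes to prove that a $(1/2+\epsilon)$-approximation of maximum independent set is hard. These two papers are the closest to ours.

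**Our contribution.** We begin with the upper bound.

**Theorem 1** *Let $1<\beta\le2$ and $\rho>\beta/(\beta-1)$ be constants. A deterministic CONGEST algorithm computes a $(\rho,\beta,O(1))$-solution of every feasible capVC instance in $(\log n)^{O(1)}$ rounds.*

The additive term is an absolute constant. It cannot be dropped for $\beta<2$, because on a ring with unit capacities the algorithm would then have to orient the ring consistently [15]. Theorem 1 combines known techniques, and we include its proof because it matches our main result.

**Theorem 2** *Let $\beta>1$ and $1\le\rho<\beta/(\beta-1)$ be constants. There is a constant $c>0$ such that, for all large $n$, every randomized CONGEST algorithm that computes a $(\rho,\beta,c\log n)$-solution of every feasible capVC instance with probability at least $2/3$ needs at least $n^c$ rounds. This holds even for bipartite graphs of diameter at most 4 with weights in $\{0,1\}$.*

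With unbounded messages these instances can be solved exactly in a constant number of rounds, so the obstacle is bandwidth alone. The next theorem shows that for $\beta<2$ the additive slack tolerated by Theorem 2 has the right order of magnitude.

**Theorem 3** *Let $\beta>1$ and $\rho>2$ be constants. On every feasible capVC instance, a randomized CONGEST algorithm computes in $O(\log n)$ rounds a cover of expected weight at most $\rho\cdot\mathtt{opt}$. With probability at least $1-1/n$, every vertex $v$ has load at most $\beta B_v+O(\log n)$.*

The construction behind Theorem 2 also answers the question of [1] for constant-factor approximations of dominating set.

**Theorem 4** *Suppose that a randomized CONGEST algorithm computes, with probability at least $2/3$, a $\rho$-approximate minimum dominating set in every unweighted graph of diameter at most 4. If $\rho$ is a constant, the algorithm needs $n^{\Omega(1)}$ rounds. If $\rho=(\log\log n)^{1/10}$, it needs $2^{(\log n)^{1-o(1)}}$ rounds.*

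The exponents in the polynomial lower bounds depend on the constants and are very small. For $\beta>2$ our results leave a gap between the ratios $\beta/(\beta-1)$ and $2$. We make no claim about the ratio $\beta/(\beta-1)$ itself, and Theorem 2 does not cover unit weights.

Informally, the lower bound works as follows. One small set of weighted vertices is subjected to $r$ levels of constraints. Each level by itself can be satisfied by choosing an $\alpha$ fraction of these vertices, where $\alpha$ is slightly larger than $1-1/\beta$. Each level also encodes an instance of set disjointness. If all $r$ instances intersect, a single choice satisfies every level. If all are disjoint, the choices that satisfy different levels are almost uncorrelated, and nearly every vertex must be taken.

The levels have very different sizes. Instance $j$ is split along a cut that is crossed by the constraints of the earlier levels, but not by those of level $j$ or later. The earlier levels are too small to carry instance $j$ across this cut quickly. A hybrid argument shows that a good algorithm must do so for at least one $j$. Since the cut used depends on the algorithm, the factor-2 limitation of a fixed two-party partition does not apply.

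The use of codes and promise disjointness follows [1, 10], and communication lower bounds for approximate covering go back to Nisan [20]. Forcing two out of many levels to agree is an idea from the multilayered PCP of Dinur et al. [9]. To our knowledge, the arrangement of levels and cuts used here is new.

**Organization of the paper.** Section 2 proves Theorems 1 and 3. Section 3, which can be read independently, proves Theorem 2. Section 4 proves Theorem 4. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

## 2 A distributed primal-dual algorithm

The algorithm computes a fractional solution, selects the cover vertices from it, and then assigns the edges. In this section the instance is feasible, and $\delta(v)$ is the set of edges incident to $v$.

### 2.1 A fractional solution

We use multiplicative price updates in the style of [21], applied much as in [2, 22]. Fix a constant $\epsilon\in(0,1/2)$. Every edge $e$ has a price $\lambda_e$, initially $\epsilon/n^2$. The following two steps are repeated $R$ times.

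**Step 1:** Each vertex $v$ finds its $\min\{B_v,|\delta(v)|\}$ most expensive incident edges. If their total price exceeds $\mathtt{wt}_v$, then $v$ is *open* and *serves* these edges. Otherwise it serves none.

**Step 2:** The endpoints of each edge $e$ tell each other whether they serve it. If $s_e\in\{0,1,2\}$ of them do, both multiply $\lambda_e$ by $1+\epsilon(1-s_e)$.

Let $x_v$ be the fraction of iterations in which $v$ is open, and $y_{e,v}$ the fraction in which $v$ serves $e$. Both endpoints of an edge know both of its $y$-values.

**Lemma 1** *For a suitable $R=O(\log n)$, the following hold.*

*(a) $0\le y_{e,v}\le x_v\le1$ and $\sum_{e\in\delta(v)}y_{e,v}\le B_vx_v$ for every vertex $v$.*

*(b) $\sum_v\mathtt{wt}_vx_v\le\mathtt{opt}$.*

*(c) $y_{e,u}+y_{e,v}\ge1-2\epsilon$ for every edge $e=(u,v)$.*

**Proof:** The inequalities in (a) hold in each iteration, and hence on average.

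Let $\Lambda_t$ be the total price at the start of iteration $t$, and let $w_t$ be the weight of the vertices open in that iteration. Step 1 maximizes the price of the edges served by $v$ minus the weight paid by $v$. One of the options of $v$ is to act as it does in a fixed optimal cover. Summing over the vertices gives $\sum_e\lambda_es_e-w_t\ge\Lambda_t-\mathtt{opt}$, and so

$$\Lambda_{t+1}-\Lambda_t=\epsilon\sum_e\lambda_e(1-s_e)\le\epsilon(\mathtt{opt}-w_t).$$

Since $\Lambda_1<\epsilon$, it follows that

$$\Lambda_{R+1}+\epsilon\sum_{t=1}^Rw_t<\epsilon(1+R\cdot\mathtt{opt}).\tag{1}$$

Weights are integers, so $\sum_tw_t\le R\cdot\mathtt{opt}$. This proves (b).

By (1), no price grows by a factor of more than $n^2(1+R\cdot\mathtt{opt})$. As $\mathtt{opt}$ is polynomially bounded, we can choose $R=O(\log n)$ so that the natural logarithm of this factor is at most $\epsilon^2R$. In each iteration $\ln\lambda_e$ increases by at least $\epsilon(1-s_e)-\epsilon^2$. Therefore

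$$\epsilon R(1-y_{e,u}-y_{e,v})-\epsilon^2R\le\epsilon^2R,$$

which is (c). ■

### 2.2 Vertex-selection phase

Let $\beta$ and $\rho$ be as in Theorem 1. Run the procedure above with

$$\epsilon=\frac13\Big(1-\frac1\beta-\frac1\rho\Big)>0,$$

and select $C=\{v:x_v\ge1/\rho\}$. This is the rounding described in [15, Section 2.2], with a different threshold.

A *fractional assignment* gives the endpoints of each edge $e=(u,v)$ non-negative shares with $z_{e,u}+z_{e,v}=1$. The fractional load of $v$ is $\sum_{e\in\delta(v)}z_{e,v}$.

**Lemma 2** *We have $\mathtt{wt}(C)\le\rho\cdot\mathtt{opt}$. In one more round the vertices obtain a fractional assignment in which only vertices of $C$ have positive shares, and every fractional load is at most $\beta B_v/(1+\epsilon)$.*

**Proof:** The weight bound follows from Lemma 1(b). Since $\beta\le2$, we have $1/\rho\le1/2-3\epsilon$. By Lemma 1(a) and (c), every edge thus has an endpoint in $C$. An endpoint outside $C$ has $y$-value less than $1/\rho$, so

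$$\sum_{v\in e\cap C}y_{e,v}\ge1-2\epsilon-\frac1\rho=\frac1\beta+\epsilon\ge\frac{1+\epsilon}{\beta}.$$

Divide $e$ among its endpoints in $C$ in proportion to their $y$-values. Then $z_{e,v}\le\beta y_{e,v}/(1+\epsilon)$, and Lemma 1(a) bounds the loads. ■

### 2.3 Edge-assignment phase

Following Su and Vu [22], we round the shares one bit at a time. The tool is the degree splitting of Ghaffari et al. [13], in its CONGEST version.

**Fact 1** ([4, Lemmas 42 and 43]; see also [22]) *There is an absolute constant $c_0$ such that, for every $\eta\in(0,1)$, a deterministic CONGEST algorithm with $(\eta^{-1}\log n)^{O(1)}$ rounds orients any graph so that indegree and outdegree differ by at most $\eta d+c_0$ at each vertex of degree $d$.*

**Lemma 3** *Given a fractional assignment $z$ with loads $\ell_v$, one can deterministically compute in $(\log n)^{O(1)}$ rounds an assignment $\pi$ such that $z_{e,\pi(e)}>0$ for every edge $e$, and $|\pi^{-1}(v)|\le(1+\epsilon)(\ell_v+1+c_0)$ for every vertex $v$.*

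**Proof:** Let $h=\lceil\log n\rceil$ and $\eta=\epsilon/(2h)$. Round the two shares of each edge to nearest multiples of $2^{-h}$, keeping their sum equal to 1. No load grows by more than 1.

For $i=h,h-1,\dots,1$, consider the edges whose shares are odd multiples of $2^{-i}$. Orient them using Fact 1, and on each of them move $2^{-i}$ from the share of the tail to the share of the head. All shares remain in $[0,1]$ and become multiples of $2^{-(i-1)}$.

A vertex with current load $\ell$ is incident to at most $2^i\ell$ of these edges. Its new load is therefore at most $(1+\eta)\ell+c_02^{-i}$. After the last step every share is 0 or 1, and the load of $v$ is at most $(1+\eta)^h(\ell_v+1+c_0)$. Finally, $(1+\eta)^h\le1+\epsilon$, and a share equal to zero is never changed. ■

Theorem 1 follows from Lemmas 1, 2 and 3.

### 2.4 Logarithmic slack

With more additive slack we can use randomized rounding, in the spirit of [7].

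**Proof of Theorem 3:** Apply Lemma 1 with $\epsilon$ so small that $2/(1-2\epsilon)\le\rho$ and $(1+\epsilon)/(1-2\epsilon)\le\beta$. For $e=(u,v)$ put

$$x'_v=\min\Big\{1,\frac{x_v}{1-2\epsilon}\Big\},\qquad z_{e,v}=\frac{y_{e,v}}{y_{e,u}+y_{e,v}}\le x'_v .$$

Call $v$ *heavy* if $x'_v\ge1/2$, and *light* otherwise. Every edge has a heavy endpoint.

All heavy vertices join $C$. A light vertex $v$ joins with probability $x'_v$, and if it joins it takes each incident edge $e$ with probability $z_{e,v}/x'_v$. An edge that its light endpoint does not take goes to its heavy endpoint. An edge with two heavy endpoints goes to endpoint $v$ with probability $z_{e,v}$. All coins are independent.

The expected weight is at most $2\sum_v\mathtt{wt}_vx'_v\le\rho\cdot\mathtt{opt}$. Because $G$ is simple, the load of a heavy vertex $v$ is a sum of independent indicators. Its mean is $\sum_ez_{e,v}\le B_v/(1-2\epsilon)$. Conditioned on joining, the load of a light vertex is also such a sum, with mean $\sum_ez_{e,v}/x'_v\le B_v$. By the Chernoff bound, each load exceeds $\beta B_v+O(\epsilon^{-1}\log n)$ with probability at most $n^{-2}$. A union bound finishes the proof. ■

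## 3 A lower bound

We first build a network and prove two lemmas about it, one combinatorial and one about communication. Weights and capacities are added in Section 3.4. The notation of Section 2 is no longer in use.

### 3.1 The network

**Parameters.** The construction depends on a prime $p$, a nonempty proper subset $P$ of the field $\mathbb F_p$, a number $\tau\in(0,1/2]$, and the number $n$ of vertices. Put

$$\alpha=|P|/p,\qquad r=\lceil\tau^{-2}\rceil,\qquad k=2r^2,\qquad\Sigma=\mathbb F_p^{2k}.$$

Let $\Phi$ be the set of all $p^{2kr+1}$ affine maps from $\Sigma^r$ to $\mathbb F_p$. The values of a uniformly random $\varphi\in\Phi$ at two distinct points are uniform and independent. Define

$$L=k^r|\Phi|,\qquad m=\Big\lfloor\frac{\log n}{(2L)^r}\Big\rfloor,\qquad m_j=(2L)^{j-1}m\quad(j\in[r]).$$

Thus

$$Lm_i\le m_j/2\ \text{ for }i<j,\qquad Lm_r\le(\log n)/2.\tag{2}$$

We assume that $n$ is so large that

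$$m\ge k\qquad\text{and}\qquad(\log n)^{r+2}\le\sqrt n.\tag{3}$$

In particular, $r+2\le k\le L\le\log n$.

**Codes.** For each $j\in[r]$ fix a set $\mathcal W_j\subseteq\Sigma^{m_j}$ of $2^{m_j}$ words, any two of which agree in fewer than $m_j/k$ positions. Such a set can be chosen greedily. Indeed $|\Sigma|\ge4^k$, so the fraction of words that agree with a given word in at least $m_j/k$ positions is at most $2^{m_j}|\Sigma|^{-m_j/k}\le2^{-m_j}$.

**Servers.** The set of *servers* is

$$S=[k]^r\times([m_1]\times\dots\times[m_r])\times\Phi .$$

We write a server as $(a,x,\varphi)$. Note that $m\le|S|\le(\log n)^{r+1}$.

A *label* is a tuple $w=(w_1,\dots,w_r)\in\mathcal W_1\times\dots\times\mathcal W_r$. Write $w(x)=(w_1[x_1],\dots,w_r[x_r])\in\Sigma^r$, and let

$$C_w=\{(a,x,\varphi)\in S:\varphi(w(x))\in P\}.$$

Every label satisfies $|C_w|=\alpha|S|$.

**Blocks.** For each *level* $j\in[r]$ we partition $S$ into *blocks*. Servers $(a,x,\varphi)$ and $(a',x',\varphi')$ lie in the same block of level $j$ if

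$$a_i=a'_i\ \text{ for all }i\le j,\qquad x_i=x'_i\ \text{ for all }i\ne j.$$

Such a block has $k^{r-j}m_j|\Phi|$ servers, a number between $m$ and $Lm_j$. Hence each level has at most $|S|/m$ blocks.

**The graph.** Besides the servers, the network $H$ has the following vertices.

- For every block $Z$ and every nonempty $T\subseteq Z$ there is a *checker* $(Z,T)$, adjacent to exactly the servers in $T$.
- There is one *hub*, adjacent to all servers.
- Every block has a *guard*, adjacent to the hub. Guards play a role only in Section 4.

By (2) and (3), this makes at most $(r+2)|S|\sqrt n\le n$ vertices. We attach further leaves to the hub until there are exactly $n$. The graph $H$ is bipartite, and every vertex is within distance 2 of the hub.

**Lists.** The variable part of an instance is a collection of nonempty *lists*

$$X_{j,\ell}\subseteq\mathcal W_j\qquad(j\in[r],\ \ell\in[k]).$$

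Level $j$ is *intersecting* if $X_{j,1},\dots,X_{j,k}$ have a common element. It is *disjoint* if these lists are pairwise disjoint.

All servers in a block $Z$ of level $j$ have the same coordinate $a_j$. We call $X_{j,a_j}$ the *list of $Z$*, and we call a label $w$ *admissible* for $Z$ if $w_j$ belongs to this list. For $T\subseteq Z$ define

$$g(Z,T)=\max\{\,|T\setminus C_w| : w\text{ is admissible for }Z\,\}.$$

This number depends on the lists only through the list of $Z$. If all levels are intersecting, the common elements form a label that is admissible for every block.

### 3.2 Analysis of disjoint lists

In the next lemma, $Y$ should be thought of as the set of servers left out of a solution.

**Lemma 4** *Suppose that all levels are disjoint. For every $Y\subseteq S$ there is a level $j$ such that*

$$\sum_{Z\text{ of level }j}g(Z,Y\cap Z)<(1-\alpha)|Y|+\tau|S|.$$

**Proof:** For every block $Z$ fix an admissible label $w^Z$ that attains $g(Z,Y\cap Z)$. Choose a server $v=(a,x,\varphi)$ uniformly at random. Let $Z_j$ be its block of level $j$, and define

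$$s_j=w^{Z_j}(x)\in\Sigma^r,\qquad\xi_j=\alpha-\mathbf 1[\varphi(s_j)\in P].$$

The point $s_j$ is determined by $a_1,\dots,a_j$ and $x$. Also, $\xi_j=\mathbf 1[v\notin C_{w^{Z_j}}]-(1-\alpha)$. If the lemma fails for $Y$, we therefore have

$$\mathbb E\big[\mathbf 1[v\in Y]\,\xi_j\big]\ge\tau\qquad\text{for every }j\in[r].\tag{4}$$

We claim that

$$\Pr[s_i=s_j]\le1/r\qquad\text{for }i<j.\tag{5}$$

Condition on all coordinates of $a$ and $x$ except $a_j$ and $x_j$. Since $s_i$ does not depend on $a_j$, its $j$-th coordinate equals $u_0[x_j]$ for a fixed word $u_0\in\Sigma^{m_j}$. This word need not belong to the code.

The block $Z_j$ does not depend on $x_j$. Hence, when $a_j=\ell$, the $j$-th coordinate of $s_j$ equals $u_\ell[x_j]$ for a fixed word $u_\ell\in X_{j,\ell}$. As level $j$ is disjoint, $u_1,\dots,u_k$ are distinct words of $\mathcal W_j$.

Let $\ell,\ell'\in[k]$ and $t\in[m_j]$ be independent and uniform. By the Cauchy–Schwarz inequality and the choice of the code,

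$$\Pr\big[u_\ell[t]=u_0[t]\big]^2\le\Pr\big[u_\ell[t]=u_0[t]=u_{\ell'}[t]\big]\le\Pr[\ell=\ell']+\frac1k=\frac1{r^2}.$$

So the $j$-th coordinates of $s_i$ and $s_j$ agree with probability at most $1/r$. This proves (5).

Now condition on $a$ and $x$, and average over $\varphi$. By pairwise independence, the mean of $\xi_i\xi_j$ is $\alpha(1-\alpha)$ if $s_i=s_j$, and zero otherwise. Using (5),

$$\mathbb E\Big[\Big(\sum_j\xi_j\Big)^2\Big]=\alpha(1-\alpha)\sum_{i,j}\Pr[s_i=s_j]\le\frac14\Big(r+\frac{r(r-1)}r\Big)<r.$$

On the other hand, (4) and Cauchy–Schwarz give

$$r\tau\le\mathbb E\Big[\mathbf 1[v\in Y]\sum_j\xi_j\Big]\le\mathbb E\Big[\Big(\sum_j\xi_j\Big)^2\Big]^{1/2}<\sqrt r.$$

This contradicts $r\ge\tau^{-2}$. ■

### 3.3 Communication

Suppose that an instance on $H$ is specified for every choice of lists. We allow it to contain additional edges between the guard of a block and checkers of the same block. We call this family of instances *blockwise* if

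1. for each block, the additional edges and the local inputs of its checkers and guard depend only on the list of that block, and
2. the identifiers and all other local inputs do not depend on the lists.

We use the following lower bound for promise disjointness.

**Fact 2** (Chakrabarti, Khot and Sun [6]) *Let $k$ players hold sets $U_1,\dots,U_k\subseteq[N]$, one each, and communicate on a shared blackboard using public random bits. They are promised that either the sets are pairwise disjoint, or one element lies in all sets and no other element lies in two. Deciding which case holds, with error at most $1/3$, requires $\Omega(N/(k\log k))$ bits.*

**Lemma 5** *Consider a blockwise family and a randomized CONGEST algorithm with $R\ge1$ rounds, after which the hub accepts or rejects. Suppose that the hub accepts with probability at least $2/3$ whenever all levels are intersecting, and with probability at most $1/3$ whenever all levels are disjoint. Then*

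$$R=\Omega\big(2^{m/2}/(\log n)^{r+8}\big),$$

*where the implied constant does not depend on $p$, $P$ or $\tau$.*

**Proof:** Let $N_j=\lfloor2^{m_j}/(k+1)\rfloor$, which is positive by (3). We define two distributions on $k$-tuples of $N_j$-element subsets of $\mathcal W_j$. The distribution $\mu_j^0$ is uniform on the pairwise disjoint tuples. The distribution $\mu_j^1$ is uniform on the tuples that have one common element and are otherwise pairwise disjoint.

For $0\le j\le r$, let $A_j$ be the acceptance probability when the levels are drawn independently, level $i$ from $\mu_i^1$ if $i\le j$ and from $\mu_i^0$ if $i>j$. Then $A_0\le1/3$ and $A_r\ge2/3$. Fix a level $j$ with

$$A_j-A_{j-1}\ge\frac1{3r}.$$

We construct a protocol for the problem of Fact 2 with $N=N_j$.

*Choosing the lists.* Player $\ell$ enlarges $U_\ell$ to size exactly $N$ with elements of the private range $\{\ell N+1,\dots,(\ell+1)N\}$. The players draw a public uniformly random injection from $[(k+1)N]$ to $\mathcal W_j$, and $X_{j,\ell}$ is the image of the enlarged set. By symmetry, the lists of level $j$ have distribution $\mu_j^0$ on a disjoint input and $\mu_j^1$ on an intersecting input.

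The lists of each level $i<j$ are drawn publicly from $\mu_i^1$, and those of each level $i>j$ from $\mu_i^0$. The algorithm then accepts with probability exactly $A_{j-1}$ on a disjoint input, and exactly $A_j$ on an intersecting input.

*Dividing the network.* Player $\ell$ simulates the servers with $a_j=\ell$. The coordinate $a_j$ is constant on every block of level at least $j$, and the checkers and guard of such a block go to the player who holds its servers. Player 1 also simulates the hub, the padding leaves, and all checkers and guards of levels below $j$.

Since the family is blockwise, each player knows the initial state of all vertices assigned to that player. In particular, the private list $X_{j,\ell}$ is needed only by player $\ell$.

Only two kinds of edges join vertices of different players. The first kind joins the hub to a server or a guard, and there are at most $(r+1)|S|$ such edges. The second kind joins a server to a checker of some level $i<j$. By (2), a server is adjacent to at most $2^{Lm_i}\le2^{m_j/2}$ checkers of level $i$. Altogether, at most $2r|S|2^{m_j/2}$ edges run between players.

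*The protocol.* The players simulate the algorithm by writing the messages on these edges, and the answer of the hub, on the blackboard. They repeat the entire experiment $O(r^2)$ times independently, and compare the frequency of acceptance with $(A_{j-1}+A_j)/2$. By Chebyshev's inequality the error is at most $1/3$. Fact 2 now gives

$$r^3R\,|S|\,2^{m_j/2}\log n=\Omega\Big(\frac{N_j}{k\log k}\Big)=\Omega\Big(\frac{2^{m_j}}{k^3}\Big).$$

The lemma follows from $m_j\ge m$, $r\le k\le\log n$ and $|S|\le(\log n)^{r+1}$. ■

### 3.4 Weights and capacities

We turn $H$ into a capVC instance without adding edges. Servers have weight 1, and all other vertices have weight 0. A checker has capacity

$$B_{(Z,T)}=\max\{1,g(Z,T)\},$$

and all other vertices have capacity $n$. This family is blockwise. Every instance in it is feasible, since the servers and the hub can cover all edges.

**Lemma 6** *Let $\beta>1$ and $\sigma\ge0$. Suppose that $\kappa:=1-\beta(1-\alpha)$ is positive and that $\beta+\sigma\le\tau m$.*

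*(a) If all levels are intersecting, then $\mathtt{opt}\le\alpha|S|$.*

*(b) If all levels are disjoint, then every cover with loads at most $\beta B_v+\sigma$ has weight greater than $\big(1-(\beta+1)\tau/\kappa\big)|S|$.*

**Proof:** For (a), let $w$ be admissible for every block. Select $C_w$ together with all vertices of weight zero, and assign the edges of the hub to the hub. An edge between a server and a checker goes to the server if the server is in $C_w$, and to the checker otherwise. Checker $(Z,T)$ then has load $|T\setminus C_w|\le g(Z,T)$. All capacities are respected, and the weight is $\alpha|S|$.

For (b), let $Y$ be the set of servers outside the cover. If $T=Y\cap Z$ is nonempty, the checker $(Z,T)$ must cover all of its $|T|$ edges. Consequently every block $Z$ satisfies

$$|Y\cap Z|\le\beta\,g(Z,Y\cap Z)+\beta+\sigma .$$

Sum this inequality over the at most $|S|/m$ blocks of the level supplied by Lemma 4. We obtain

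$$|Y|<\beta(1-\alpha)|Y|+\beta\tau|S|+\tau|S|,$$

that is, $\kappa|Y|<(\beta+1)\tau|S|$. The weight of the cover is $|S|-|Y|$. ■

**Proof of Theorem 2:** The assumption on $\rho$ says that $1-1/\beta<1/\rho\le1$. Choose a prime $p$ and a set $P$ with

$$1-\frac1\beta<\alpha<\frac1\rho .$$

Then $\kappa>0$ and $\rho\alpha<1$. Choose $\tau\in(0,1/2]$ with $(\beta+1)\tau/\kappa\le1-\rho\alpha$. The numbers $r$, $k$ and $L$ are now constants. Set

$$c=\frac{\tau}{2(2L)^r},\qquad\sigma=c\log n .$$

For all large $n$, both (3) and $\beta+\sigma\le\tau m$ hold.

Suppose that an algorithm computes a $(\rho,\beta,\sigma)$-solution in $R$ rounds with probability at least $2/3$. In one further round each server tells the hub whether it is in the cover. The hub accepts if at most $\rho\alpha|S|$ servers are.

If all levels are intersecting, Lemma 6(a) shows that the hub accepts whenever the algorithm succeeds. If all levels are disjoint, Lemma 6(b) shows that it rejects whenever the algorithm succeeds. By Lemma 5,

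$$R+1=\Omega\big(n^{1/(2(2L)^r)}/(\log n)^{r+8}\big).$$

Since $\tau\le1/2$, this gives $R\ge n^c$ for all large $n$. ■

Theorem 2 also applies to algorithms with a guarantee of the kind in Theorem 3, namely expected weight at most $\rho\cdot\mathtt{opt}$ and load bounds that hold with probability at least $1-1/n$. To see this, choose $\rho'$ strictly between $\rho$ and $\beta/(\beta-1)$. By Markov's inequality, the lightest of a constant number of independent runs is a $(\rho',\beta,\sigma)$-solution with probability at least $2/3$. On $H$, the hub can select that run in a constant number of rounds.

## 4 A lower bound for dominating set

We use the network of Section 3.1 with $P=\{0\}$, so that $\alpha=1/p$, and with $\tau=\alpha/2$. There are no weights or capacities. Instead we join a checker $(Z,T)$ to the guard of $Z$ exactly when $g(Z,T)=|T|$, that is, when $T$ avoids $C_w$ for some label $w$ admissible for $Z$. The resulting family is blockwise, and its graphs have diameter at most 4.

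**Lemma 7** *If all levels are intersecting, there is a dominating set of size at most $2|S|/p$. If all levels are disjoint, every dominating set has more than $|S|/2$ vertices.*

**Proof:** Suppose that $w$ is admissible for every block. Take $C_w$, the hub and all guards. The hub dominates every vertex that is not a checker. A checker $(Z,T)$ either has a neighbor in $C_w$, or satisfies $g(Z,T)=|T|$ and is adjacent to its guard. The size of this dominating set is at most

$$\frac{|S|}p+1+\frac{r|S|}m\le\frac{|S|}p+\frac{(r+1)|S|}m\le\frac{2|S|}p,$$

because $r=4p^2$ and $m\ge k=2r^2\ge(r+1)p$.

Now suppose that all levels are disjoint, and let $D$ be a dominating set. Form $C\subseteq S$ by taking the servers in $D$, together with one adjacent server for every checker in $D$. Then $|C|\le|D|$. Put $Y=S\setminus C$.

Consider a block $Z$ for which $T=Y\cap Z$ is nonempty. Neither the checker $(Z,T)$ nor any server adjacent to it belongs to $D$. The checker must therefore be dominated by its guard, which implies $g(Z,T)=|T|$. This equality also holds when $T$ is empty. Lemma 4 thus gives

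$$|Y|<(1-\alpha)|Y|+\alpha|S|/2 .$$

Hence $|Y|<|S|/2$ and $|D|>|S|/2$. ■

**Proof of Theorem 4:** Choose a prime $p$ with $4\rho\le p\le8\rho$. Then $r=O(\rho^2)$ and $k=O(\rho^4)$, and

$$\log\big((2L)^r\big)=r\big(1+r\log k+(2kr+1)\log p\big)=O(\rho^9).$$

For constant $\rho$ this gives $m=\Omega(\log n)$. For $\rho=(\log\log n)^{1/10}$ it gives $(2L)^r=(\log n)^{o(1)}$, and so $m=(\log n)^{1-o(1)}$. In both cases (3) holds for large $n$, and $(\log n)^{r+8}=2^{o(m)}$.

After the approximation algorithm has finished, the hub counts the selected vertices in two rounds, along a fixed spanning tree of $H$ of depth 2. It accepts if the count is at most $|S|/2$. Since $\rho\cdot2|S|/p\le|S|/2$, Lemma 7 shows that this test meets the conditions of Lemma 5. The algorithm therefore needs $2^{m/2-o(m)}$ rounds, which proves both statements. ■
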